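\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\RBV}{\mathscr{R}\mathrm{BV}^2}
\newcommand{\RTV}{\mathscr{R}\mathrm{TV}^2}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle_N}

\begin{document}

\title{An Elementary Proof of Near-Minimax Optimality\\
for Shallow ReLU Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
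We revisit the estimation of a function of second-order Radon-domain
bounded variation from $N$ noisy samples in $d$ dimensions. Parhi and
Nowak proved that least squares with norm-constrained shallow ReLU
networks attains the minimax rate $N^{-\frac{d+3}{2d+3}}$ up to
logarithmic factors. Their proof and its successors depend on sharp
approximation or metric entropy theorems for neural networks. We give a
short proof that needs neither, and that uses no chaining. For the upper
bound, we show that on any set of design points all ReLU neurons lie close
to one low-dimensional subspace, and we project the noise onto that
subspace. For the lower bound, we test the signs in an explicit sum of
cosines. The two bounds hold for every sample size, radius, and noise
level, and differ by a factor of order at most $\log(2N)$. The same two
constructions also give the random design bound and the
$N^{-\frac{3}{d+3}}$ lower bound for linear methods.
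\end{abstract}

\section{Introduction}

A \emph{ReLU neuron} with parameter $\theta=(w,b)\in\R^d\times\R$ is the
ridge function
\[
  \rho_\theta(x)=\max\{0,\,w^\T x-b\},
\]
and a shallow ReLU network with a skip connection is a linear combination
of neurons plus an affine function. On the closed Euclidean unit ball
$\B\subset\R^d$, penalizing the squared weights of such a network amounts
to penalizing its second-order total variation in the Radon domain,
$\RTV_\B$ \cite{ongie,pn21,pn23}. The functions for which this seminorm is
finite form the space $\RBV(\B)$.

Suppose that an unknown function in the class
\[
  \F_C=\{f\in\RBV(\B):\RTV_\B(f)\le C\}
\]
is observed through
\begin{equation}\label{eq:data}
  y_n=f(x_n)+\varepsilon_n,\qquad n=1,\dots,N,
\end{equation}
where $x_n\in\B$ and the $\varepsilon_n$ are i.i.d.\
$\mathcal N(0,\sigma^2)$, independent of the design. Parhi and Nowak
\cite{pn23} analyzed the estimator
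\begin{equation}\label{eq:lse}
  \hat f\in\operatorname*{arg\,min}_{g\in\F_C}\
  \sum_{n=1}^N|y_n-g(x_n)|^2,
\end{equation}
which can be realized by a shallow ReLU network. Their main result is that
its mean-squared error is of order $N^{-\frac{d+3}{2d+3}}$ up to
logarithmic factors, and that no estimator has a better rate.

This paper proves that result from first principles. Its contributions are
the following.
\begin{enumerate}
\item For every design and every $m$, we find a subspace of dimension
$O(m^d)$ that is within roughly $m^{-3/2}$ of every neuron. The upper
bound follows from one orthogonal projection. The noise inside the
subspace costs $\sigma^2m^d/N$, the noise outside it costs roughly
$C\sigma m^{-3/2}/\sqrt N$, and balancing the two gives the rate.

\item We prove the minimax lower bound with $O(m^d)$ explicit cosines. It
holds for every design and has the same dependence on $C$ as the upper
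bound.

\item We reuse these two constructions to recover the companion results of
\cite{pn23} on random designs and on linear methods.
\end{enumerate}

\subsection{Related Work}

The upper bound in \cite{pn23} is proved in three stages. It starts from
the uniform approximation rate $K^{-\frac{d+3}{2d}}$ for networks with $K$
neurons, a theorem of geometric discrepancy theory
\cite{matousek,bach,siegel}. This rate is converted into a metric entropy
bound, which is then inserted into a localized chaining theorem for least
squares. Later treatments \cite{yangzhou,liang,lls} extend the result in
several directions, but also go through entropy and local complexity. The
lower bound in \cite{pn23} combines the sharp entropy estimates of Siegel
and Xu \cite{siegelxu} with the theorem of Yang and Barron
\cite{yangbarron}. It can also be deduced from the classical lower bound
for Sobolev balls and the embedding of $H^{(d+3)/2}$ into the variation
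space, which Mao, Siegel, and Xu \cite{msx} prove by Radon inversion. None
of these results is used here.

The ideas that we combine do have precedents. The projection argument is
that of Dalalyan, Hebiri, and Lederer \cite{dhl} for the Lasso with
correlated columns and for univariate total variation; see also
\cite{ortelli}. Grouping parameters both by distance and by the number of
points on which their half-spaces disagree is a preliminary step in
\cite[Lemma~6]{matousek} and \cite[Lemma~1]{siegel}. We need only a crude
version of that step, for which Dudley's sampling argument \cite{dudley}
suffices. The vectors spanning our subspace are the gated ReLUs of
\cite{pilanci,mishkin}, and for Lebesgue measure the corresponding width
bound appears in \cite{siegelxu}. The simplification comes from observing
that this preliminary step can be fed directly into the projection
argument, so that one never has to approximate or cover $\F_C$.

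For random designs we use offset symmetrization \cite{lrs}. Our lower
bound is an instance of Assouad's method \cite[Chapter~2]{tsybakov}.
Sinusoids were used for lower bounds on ridge combinations by Klusowski
and Barron \cite{kb}. Our estimate of their seminorm is a discrete form of
the computation in \cite{msx}, and we make them orthogonal with a weight
of Ingham's type \cite{ingham,kl}. The bound for linear methods uses the
quadratic hull principle of \cite{dlm}.

\subsection{Roadmap}

Sections~\ref{sec:prelim} and~\ref{sec:space} fix the notation and
describe $\F_C$. Section~\ref{sec:approx} constructs the subspace.
Section~\ref{sec:est} states the estimation bounds, and
Section~\ref{sec:linear} treats linear methods. The whole proof of the
upper bound consists of Section~\ref{sec:approx} and
Appendix~\ref{app:upper}, and that of the lower bound is
Appendix~\ref{app:lower}. Appendices~\ref{app:random}
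and~\ref{app:linear} prove the companion results.

\section{Preliminaries \& Notation}\label{sec:prelim}

Throughout, $d,N\ge1$ and $C,\sigma>0$, and we put $L=\log(2N)$. The
constants implicit in $\lesssim$, $\gtrsim$, and $\asymp$ depend on $d$
alone. We write $\norm{\cdot}_2$ for the Euclidean norm,
$\norm{g}_\infty$ for the supremum of $|g|$ on $\B$, and $\norm{g}$ for
the $L^2$-norm under the uniform probability measure $\Prob_X$ on $\B$. On
$\R^N$ we use
\[
  \ip{u}{v}=\frac1N\sum_{n=1}^Nu_nv_n,\qquad \norm{v}_N^2=\ip{v}{v}.
\]
In these expressions a function $g$ stands for the vector
$(g(x_n))_{n=1}^N$. Estimators are measurable functions of the data.

We call $\xi\in\R^N$ a \emph{noise vector of level $s$} if its entries are
i.i.d.\ and are either $\mathcal N(0,s^2)$ or uniform on $\{\pm s\}$. For
fixed $v_1,\dots,v_J\in\R^N$, the usual bound on a finite maximum of
sub-Gaussian variables \cite[Chapter~2]{wainwright} reads
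\begin{equation}\label{eq:max}
  \E\max_{j}|\ip{\xi}{v_j}|
  \le s\sqrt{\frac{2\log(2J)}{N}}\,\max_j\norm{v_j}_N .
\end{equation}

\section{The $\RBV$-Space on the Unit Ball}\label{sec:space}

The space $\RBV(\R^d)$ has the following standard description
\cite[Lemma~21 and Theorem~22]{pn21}, \cite{pn22}. Let $\ell_\theta$ be
the affine function that agrees with $\rho_\theta$ at the origin and at
the standard basis vectors. Then $\RBV(\R^d)$ consists of the functions
\[
  g=\int_{\Sph^{d-1}\times\R}(\rho_\theta-\ell_\theta)\,d\mu(\theta)+q,
\]
with $\mu$ a finite signed measure and $q$ affine, and $\RTV(g)$ is the
least total variation norm $\norm{\mu}_{\mathcal M}$ of such a measure.

By definition, $\RTV_\B(f)$ is the infimum of $\RTV(g)$ over the
extensions $g$ of $f$. If $|b|>1$, then $\rho_\theta-\ell_\theta$ vanishes
on $\B$. On the remaining set $Z=\Sph^{d-1}\times[-1,1]$, the integral of
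$\ell_\theta$ converges and can be absorbed into $q$. Hence
\begin{equation}\label{eq:rep}
  \RTV_\B(f)=\inf\Big\{\norm{\mu}_{\mathcal M}:
  f=\int_Z\rho_\theta\,d\mu+q\text{ on }\B\Big\}.
\end{equation}
We use nothing else about the space, so \eqref{eq:rep} may equally be
taken as the definition.

\section{Approximation of Neurons on the Design}\label{sec:approx}

Given finitely many affine functions, say that two points lie in the same
\emph{cell} if exactly the same functions are positive at both. We recall
the classical count of cells.

\begin{lemma}\label{lem:cells}
Any $k$ affine functions on $\R^d$ have at most $(k+1)^d$ cells.
\end{lemma}
\begin{proof}
This is clear if $k=0$ or $d=0$. Cells are convex, so the $k$th function
can split a cell of the first $k-1$ only if its zero set is a hyperplane
that meets this cell. By induction there are at most $k^d$ such cells in
all, and at most $k^{d-1}$ of them meet a given hyperplane. Finally,
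$k^d+k^{d-1}\le(k+1)^d$.
\end{proof}

A neuron is an affine function multiplied by the indicator of its active
set. We approximate it by keeping the affine function and borrowing the
active set of a nearby neuron. The error has height about $1/m$ and is
supported on a fraction of about $1/m$ of the design.

\begin{lemma}\label{lem:subspace}
For any $x_1,\dots,x_N\in\B$ and any integer $m\ge1$, there is a subspace
$V\subset\R^N$ that contains the affine functions, has
$\dim V\lesssim m^d$, and satisfies
\[
  \min_{v\in V}\norm{\rho_\theta-v}_N\lesssim\sqrt L\,m^{-3/2}
  \quad\text{for all }\theta\in[-1,1]^{d+1}.
\]
\end{lemma}
\begin{proof}
By positive homogeneity, it suffices to treat $\theta$ in the boundary
$\Theta$ of the cube, which consists of $2d+2$ facets of dimension $d$.
Put $z_n=(x_n,-1)$ and $I_\theta=\{n:\theta^\T z_n>0\}$. By
Lemma~\ref{lem:cells}, applied to each facet, there are at most
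$M=(2d+2)(N+1)^d$ distinct sets $I_\theta$.

Draw $m$ indices independently and uniformly from $\{1,\dots,N\}$. They
miss a given set of more than $3N(\log M)/m$ indices with probability at
most $M^{-3}$. There are at most $M^2$ symmetric differences
$I_\theta\triangle I_{\theta'}$, so some set $S$ of at most $m$ indices
satisfies
\begin{equation}\label{eq:net}
  I_\theta\cap S=I_{\theta'}\cap S\ \Longrightarrow\
  \frac{|I_\theta\triangle I_{\theta'}|}{N}\le\frac{3\log M}{m}.
\end{equation}

Partition $\Theta$ into the cells of the functions $\theta^\T z_n$,
$n\in S$, together with the grid functions $\theta_i-j/m$, where
$1\le i\le d+1$ and $j=-m,\dots,m$. By Lemma~\ref{lem:cells} there are
$\lesssim m^d$ cells. Choose a representative $\theta'$ in each. Let $V$
be spanned by the affine functions and by their products with the
indicators $\mathbf 1_{I_{\theta'}}$ of the representatives. Then
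$\dim V\lesssim m^d$.

Given $\theta\in\Theta$ with representative $\theta'$, define $v\in V$ by
$v_n=(\theta^\T z_n)\mathbf 1_{I_{\theta'}}(n)$. It agrees with
$\rho_\theta$ outside $I_\theta\triangle I_{\theta'}$. For $n$ in that
set, exactly one of $\theta^\T z_n$ and $\theta'^\T z_n$ is positive. The
coordinates of $\theta$ and $\theta'$ differ by at most $1/m$, so
\[
  |\rho_\theta(x_n)-v_n|=|\theta^\T z_n|
  \le|(\theta-\theta')^\T z_n|\le\frac{d+1}{m}.
\]
With \eqref{eq:net}, this gives
$\norm{\rho_\theta-v}_N^2\le3(d+1)^2m^{-3}\log M$, and
$\log M\lesssim L$.
\end{proof}

\section{Function Estimation in $\RBV(\B)$}\label{sec:est}

We now state the results of \cite[Section~VII]{pn23}, with all parameters
made explicit, in terms of the rate
\[
  r_N(C,\sigma)=C^{\frac{2d}{2d+3}}
  \Big(\frac{N}{\sigma^2}\Big)^{-\frac{d+3}{2d+3}}+\frac{\sigma^2}{N}.
\]

\begin{theorem}\label{thm:upper}
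Let $x_1,\dots,x_N\in\B$ be arbitrary fixed points, and let the data
follow \eqref{eq:data} with $f\in\F_C$. Then every solution $\hat f$ of
\eqref{eq:lse} satisfies
\[
  \E\norm{\hat f-f}_N^2\lesssim r_N(CL,\sigma).
\]
\end{theorem}

The proof, given in Appendix~\ref{app:upper}, projects the noise onto the
subspace of Lemma~\ref{lem:subspace}.

\begin{remark}
Once $N\ge\sigma^2/C^2$, the first term of $r_N$ dominates.
Theorem~\ref{thm:upper} is then the bound displayed in \cite{pn23}, with
the logarithmic factor identified as $L^{\frac{2d}{2d+3}}$. For smaller
$N$ the term $\sigma^2/N$ cannot be omitted. Indeed, $\F_C$ is invariant
under adding constants, so $\hat f-f$ has the same empirical mean as the
noise, however small $C$ is.
\end{remark}

The same estimate controls the population error when the design is random.
No truncation of $\hat f$ is required.

\begin{corollary}\label{cor:random}
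In the setting of Theorem~\ref{thm:upper}, let the design points instead
be i.i.d.\ uniform on $\B$, and let $N\ge8(d+1)$. Then
\[
  \E\norm{\hat f-f}^2\lesssim r_N(CL,\sigma)
  +C^2L^{\frac{2d}{2d+3}}N^{-\frac{d+3}{2d+3}}.
\]
\end{corollary}

This is proved in Appendix~\ref{app:random}. The next theorem shows that
the rate is optimal apart from the logarithm.

\begin{theorem}\label{thm:lower}
For every fixed or random design in $\B$,
\[
  \inf_{\tilde f}\sup_{f\in\F_C}\E\norm{\tilde f-f}^2
  \gtrsim r_N(C,\sigma),
\]
where $\tilde f$ ranges over all estimators based on \eqref{eq:data}.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It uses cosines whose
frequencies lie on about $m^{d-1}$ rays, with $m$ frequencies on each. The
cosines on one ray add up to a single ridge function, whose seminorm is at
most of order $\sqrt m$, rather than $m$, times that of one cosine. This
cancellation produces the sharp exponent.

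\section{Neural Networks vs.\ Linear Methods}\label{sec:linear}

An estimator is \emph{linear} if it has the form
$\tilde f=\sum_ny_nT_n$, where the functions $T_n\in L^2(\B)$ depend only
on the design. Kernel ridge regression is an example. The following bound
was obtained for uniform designs and large $N$ in
\cite[Section~VIII]{pn23}, by way of ridgelets and the white noise model.

\begin{theorem}\label{thm:linear}
For every fixed or random design in $\B$,
\[
  \inf_{\tilde f\text{ linear}}\sup_{f\in\F_C}\E\norm{\tilde f-f}^2
  \gtrsim C^{\frac{2d}{d+3}}
  \Big(\frac{N}{\sigma^2}\Big)^{-\frac{3}{d+3}}.
\]
\end{theorem}

Appendix~\ref{app:linear} derives this from the same cosines. By Bessel's
inequality, a linear method that is accurate on single neurons must also
be accurate, on average, on sums of cosines too long for any method to
estimate well.

\section{Conclusion}

The near-minimax optimality of shallow ReLU networks on $\RBV(\B)$ follows
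from two finite-dimensional facts. On any design, all neurons are within
about $m^{-3/2}$ of a space of dimension $O(m^d)$. Conversely, $\F_C$
contains a cube of dimension about $m^d$ and side length about
$Cm^{-d-3/2}$. Both facts lead to the choice
$m^{d+3/2}\approx C\sqrt N/\sigma$ and to the risk $\sigma^2m^d/N$. The
logarithm in the upper bound comes from two union bounds, \eqref{eq:max}
and \eqref{eq:net}. We have not tried to remove it, or to optimize the
dependence of the constants on $d$.

\appendices

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proposition}\label{prop:offset}
For any fixed design and any noise vector $\xi$ of level $s>0$,
\[
  \E\sup_{g\in\F_C}\big(\ip{\xi}{g}-\norm{g}_N^2\big)\lesssim r_N(CL,s).
\]
\end{proposition}
\begin{proof}
Let $\Pi$ be the orthogonal projection onto the space $V$ of
Lemma~\ref{lem:subspace}, and put $\Pi^\perp=\mathrm{Id}-\Pi$ and
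$t=s/\sqrt N$. We have
$\ip{\xi}{\Pi g}=\ip{\Pi\xi}{g}\le\frac14\norm{\Pi\xi}_N^2+\norm{g}_N^2$.
Since $\Pi^\perp$ annihilates affine functions, \eqref{eq:rep} then gives,
for all $g\in\F_C$,
\begin{equation}\label{eq:split}
  \ip{\xi}{g}-\norm{g}_N^2\le\tfrac14\norm{\Pi\xi}_N^2
  +C\max_{\theta}|\ip{\xi}{\Pi^\perp\rho_\theta}|,
\end{equation}
where $\theta$ ranges over the cube $[-1,1]^{d+1}\supset Z$.

For the first term, $\E\norm{\Pi\xi}_N^2=t^2\dim V\lesssim t^2m^d$. For
the second, the $N$ hyperplanes $\theta^\T z_n=0$ cut the cube into closed
convex polytopes, on each of which $\theta\mapsto\rho_\theta\in\R^N$ is
linear. The maximum is therefore attained at a vertex of one of them. A
vertex is determined by $d+1$ hyperplanes, chosen among these $N$ and the
$2d+2$ that bound the cube, so there are at most $(N+2d+2)^{d+1}$
vertices. By \eqref{eq:max} and Lemma~\ref{lem:subspace}, the right side
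of \eqref{eq:split} has expectation
\[
  \lesssim t^2m^d+CL\,t\,m^{-3/2}.
\]
For $m=\lceil(CL/t)^{\frac{2}{2d+3}}\rceil$, this is
$\lesssim t^2+t^2(CL/t)^{\frac{2d}{2d+3}}=r_N(CL,s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $g=\hat f-f\in\F_{2C}$. Since $\hat f$ fits the data at least as well
as $f$, we have $\norm{\varepsilon-g}_N^2\le\norm{\varepsilon}_N^2$.
Equivalently,
\[
  \norm{g}_N^2\le\ip{4\varepsilon}{g}-\norm{g}_N^2 .
\]
Apply Proposition~\ref{prop:offset} with radius $2C$ and $s=4\sigma$.
\end{proof}

\section{Proof of Corollary~\ref{cor:random}}\label{app:random}

We first compare the two norms on bounded functions, and then account for
the affine part, which $\F_C$ leaves unconstrained.

\emph{Bounded functions.} Let $\G=\{g\in\F_1:\norm{g}_\infty\le1\}$ and
\[
  U=\sup_{g\in\G}\big(\norm{g}^2-2\norm{g}_N^2\big)\in[0,1].
\]
Let $(x_n')$ be an independent copy of the design, and write
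$p_n=g(x_n)^2$ and $p_n'=g(x_n')^2$. By Jensen's inequality,
\[
  \E U\le\E\sup_{g\in\G}\frac1N\sum_n
  \Big[\tfrac32(p_n'-p_n)-\tfrac12(p_n'+p_n)\Big].
\]
Swapping $x_n$ and $x_n'$ at random multiplies $p_n'-p_n$ by an
independent uniform sign $\eta_n$. Taking the supremum separately over the
two samples then gives
\begin{align}
  \E U&\le\E\sup_{g\in\G}\big(\ip{\eta}{3g^2}-\norm{g}_N^2\big)\notag\\
  &\le\E\sup_{g\in\G}\big(\ip{6\eta}{g}-\norm{g}_N^2\big)
  \lesssim r_N(L,1).\label{eq:U}
\end{align}
The last step is Proposition~\ref{prop:offset}. The middle step is the
usual contraction argument \cite[Chapter~4]{lt}, applied to one index $n$
at a time. Namely, if $H(g)$ collects all the terms not involving
$\eta_n$, the average of the supremum over $\eta_n$ is
\[
  \tfrac12\sup_{g,h\in\G}
  \Big[H(g)+H(h)+\tfrac3N\big(g(x_n)^2-h(x_n)^2\big)\Big].
\]
The last term is at most $\frac6N|g(x_n)-h(x_n)|$, and the absolute value
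can be dropped by the symmetry between $g$ and $h$.

\emph{Affine functions.} Let $\kappa\ge1$ be the supremum of
$\norm{q}_\infty^2/\norm{q}_N^2$ over nonzero affine $q$. We claim that,
for some $\kappa_0$ depending only on $d$,
\begin{equation}\label{eq:kappa}
  \E(\kappa-\kappa_0)_+\le16/N .
\end{equation}
Let $0<\delta<1/9$, and let $q(x)=c^\T x+c_0$ have
$\norm{q}_\infty=\norm{c}_2+|c_0|=1$. If $\norm{c}_2<1/3$, then $|q|>1/3$
on $\B$. Otherwise $\{|q|\le3\delta\}$ is a slab of width at most
$18\delta$. In both cases $\Prob_X(|q|\le3\delta)\le\gamma\delta$, with
$\gamma=\gamma(d)$.

The set of these $q$ is the unit sphere of a normed space of dimension
$d+1$, so it has a $\delta$-net of size at most $(3/\delta)^{d+1}$. If
$\kappa>\delta^{-2}$, some $q$ in the net has $\norm{q}_N\le2\delta$, and
hence $|q(x_n)|\le3\delta$ for at least half of the indices. As
$d+1\le N/8$, it follows that
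\[
  \Prob(\kappa>\delta^{-2})\le(3/\delta)^{N/8}\,2^N(\gamma\delta)^{N/2}
  \le\delta^{N/4}
\]
for all $\delta\le\delta_0(d)$. Thus $\Prob(\kappa>u)\le u^{-N/8}$ for
$u\ge\kappa_0=\delta_0^{-2}$. Integrating, and using $N\ge16$, proves
\eqref{eq:kappa}.

\emph{Combining the bounds.} Let $g=\hat f-f\in\F_{2C}$. Since
$\norm{\rho_\theta}_\infty\le2$ for $\theta\in Z$, \eqref{eq:rep} provides
an affine $q$ with $\norm{g-q}_\infty\le6C$. Therefore
\[
  \norm{g}_\infty\le6C+\sqrt\kappa\,\norm{q}_N
  \le\lambda:=\sqrt\kappa\,(\norm{g}_N+12C).
\]
Also $\lambda\ge2C$, so $g/\lambda\in\G$. Using $U\le1\le\kappa$, we get
\begin{align*}
  \norm{g}^2&\le2\norm{g}_N^2+\lambda^2U\\
  &\lesssim\kappa\norm{g}_N^2
  +C^2\big(\kappa_0U+(\kappa-\kappa_0)_+\big).
\end{align*}
The variable $\kappa$ depends only on the design, and $\E\kappa\lesssim1$
by \eqref{eq:kappa}. Theorem~\ref{thm:upper}, applied conditionally on the
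design, thus gives $\E[\kappa\norm{g}_N^2]\lesssim r_N(CL,\sigma)$. By
\eqref{eq:U} and \eqref{eq:kappa}, the other term has expectation
$\lesssim C^2r_N(L,1)\lesssim
C^2L^{\frac{2d}{2d+3}}N^{-\frac{d+3}{2d+3}}$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Fix a nonzero, real, even Schwartz function $\psi$ on $\R^d$ whose Fourier
transform $\int\psi(x)e^{-i\omega^\T x}dx$ is supported in
$\norm{\omega}_2\le1/2$. Define the weight
\[
  \phi(x)=(1-\norm{x}_2^2)\,\psi(Ax)^2,
\]
where $A=A(d)$ is a positive integer multiple of $\pi$, so large that
$\int\phi=A^{-d}\int(1-\norm{x}_2^2/A^2)\psi(x)^2dx>0$. Then
$\phi\lesssim\mathbf 1_\B$, and the Fourier transform of $\phi$ vanishes
for $\norm{\omega}_2\ge A$.

For an integer $m\ge1$, let $W$ be the set of unit vectors $w\in\R^d$ with
$w_1\ge1/2$ whose other coordinates are multiples of $1/m$. Then
$|W|\asymp m^{d-1}$. Put
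\[
  \Lambda=\{jw:w\in W,\ j=m+1,\dots,2m\},
\]
so that $|\Lambda|\asymp m^d$. For $k\in\Lambda$ and $a\in\R^\Lambda$, let
\[
  u_k(x)=\cos(Ak^\T x),\qquad f_a=\sum_{k\in\Lambda}a_ku_k .
\]
Finally, set $\tau=\sigma/\sqrt N$.

\begin{lemma}\label{lem:cube}
Let $a$ be uniform on $\{\pm\tau\}^\Lambda$, independently of the design
and the noise, and let the data be generated by $f_a$. Then every
estimator $\tilde f$ has $\E\norm{\tilde f-f_a}^2\gtrsim\tau^2m^d$.
\end{lemma}
\begin{proof}
Distinct points of $\Lambda$ are at distance at least $1$, because
\[
  \norm{jw-j'w'}_2^2=(j-j')^2+jj'\norm{w-w'}_2^2 .
\]
Also $\norm{k+k'}_2\ge k_1+k_1'\ge1$ for all $k,k'\in\Lambda$. By the
product formula for cosines, $\int\phi\,u_ku_{k'}$ therefore equals
$\frac12\int\phi$ if $k=k'$, and $0$ otherwise. Hence
\[
  \norm{f_c}^2\gtrsim\int_{\R^d}\phi f_c^2\asymp\norm{c}_2^2
  \quad\text{for all }c\in\R^\Lambda .
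\]
Let $f_{\tilde a}$ be the $L^2(\B)$-projection of $\tilde f$ onto the span
of the $u_k$. Then
\[
  \norm{\tilde f-f_a}^2\gtrsim\norm{\tilde a-a}_2^2
  \ge\tau^2\,|\{k:\tilde a_ka_k\le0\}| .
\]
Condition on the design and on all coordinates of $a$ except $a_k$. Under
the two values of $a_k$, the data are Gaussian with covariance
$\sigma^2\mathrm{Id}$ and with means at Euclidean distance at most
$2\tau\sqrt N=2\sigma$. Any guess of the sign of $a_k$ is thus wrong with
probability at least $\Prob(\mathcal N(0,1)>1)$. Summing over $k$ proves
the lemma.
\end{proof}

It remains to bound the seminorm of $f_a$. Let $\nu$ be the uniform
probability measure on $W\times[-1,1]\subset Z$. By Taylor's formula, a
smooth function $p(t)$ on $[-1,1]$ differs from
$\int_{-1}^1(t-b)_+\,p''(b)\,db$ by an affine function. Hence, on $\B$,
\begin{equation}\label{eq:taylor}
  u_k=\int\rho_\theta\,h_k(\theta)\,d\nu(\theta)+q_k,
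\end{equation}
where $q_k$ is affine and
\[
  h_{jw}(w',b)=-2|W|(Aj)^2\cos(Ajb)\,\mathbf 1\{w'=w\}.
\]
Since $A$ is a multiple of $\pi$, the $h_k$ are orthogonal in $L^2(\nu)$,
and
\begin{equation}\label{eq:h}
  \norm{h_{jw}}_{L^2(\nu)}^2=2|W|(Aj)^4\le\beta^2m^{d+3}
\end{equation}
for some $\beta=\beta(d)$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The $L^1(\nu)$-norm is at most the $L^2(\nu)$-norm. So \eqref{eq:rep},
\eqref{eq:taylor}, and \eqref{eq:h} show that every
$a\in\{\pm\tau\}^\Lambda$ has
\[
  \RTV_\B(f_a)\le\Big\lVert\sum_ka_kh_k\Big\rVert_{L^2(\nu)}
  \le\beta'\tau\,m^{\frac{2d+3}{2}},
\]
with $\beta'=\beta'(d)$. If $C\ge\beta'\tau$, take
$m=\lfloor(C/(\beta'\tau))^{\frac{2}{2d+3}}\rfloor$. Then all these $f_a$
lie in $\F_C$, and Lemma~\ref{lem:cube} gives a lower bound of order
$\tau^2m^d\asymp r_N(C,\sigma)$.

If $C<\beta'\tau$, then $r_N(C,\sigma)\asymp\tau^2$. The constant
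functions $\pm\tau$ lie in $\F_C$, and the sign test in the proof of
Lemma~\ref{lem:cube}, applied to this pair, gives a lower bound of order
$\tau^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

We keep the notation of Appendix~\ref{app:lower}. If $C<\beta\tau$, the
claimed bound is $\lesssim\tau^2$ and follows from
Theorem~\ref{thm:lower}. Otherwise, take
$m=\lfloor(C/(\beta\tau))^{\frac{2}{d+3}}\rfloor$.

The risk of a linear estimator at $f$ is $\E\norm{Df}^2+v$, where
$Df=\sum_nf(x_n)T_n-f$ is linear in $f$ and
$v=\sigma^2\,\E\sum_n\norm{T_n}^2$ does not depend on $f$. We may assume
that its supremum $R$ over $\F_C$ is finite. Since $\F_C$ contains all
multiples of each $q_k$, this forces $Dq_k=0$ almost surely. Apply $D$ to
\eqref{eq:taylor}, use Bessel's inequality in $L^2(\nu)$ at each point
$x$, and integrate over $x$. By \eqref{eq:h} and the choice of $m$,
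\[
  \tau^2\sum_{k\in\Lambda}\norm{Du_k}^2
  \le C^2\int\norm{D\rho_\theta}^2\,d\nu(\theta).
\]
The left side is the average of $\norm{Df_a}^2$ over
$a\in\{\pm\tau\}^\Lambda$. Taking expectations and adding $v$, we see that
the average risk over the $f_a$ is at most the $\nu$-average of the risk
over the functions $C\rho_\theta\in\F_C$, and so is at most $R$.
Lemma~\ref{lem:cube} does not require $f_a\in\F_C$, and it yields
\[
  R\gtrsim\tau^2m^d\asymp C^{\frac{2d}{d+3}}\,\tau^{\frac{6}{d+3}}.
\]
Since $\tau^2=\sigma^2/N$, this is the claim. \qed

\end{document}
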